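# Minimax Data Value Estimation from Private Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no server is trusted, data values must be estimated from gradients that their owners have perturbed for differential privacy (DP). Zhou, Xu, Rus and Low (2024) showed that correlated noise keeps a conditional variance of the estimate bounded as the evaluation budget grows, provided the gradients are i.i.d. *How accurately can the noise-free value itself be recovered?* We determine the optimal error up to a constant factor, with no distributional assumption on the gradients. For $n$ parties with smooth losses, $d$ model parameters and noise multiplier $\sigma$, put $\eta=\sigma\sqrt{d/n}$. Relative to the range of the Shapley value, the minimax error of adaptive Gaussian gradient protocols is
$$\Theta\big(\min\{1,\ \sigma+\eta\log(2+1/\eta)\}\big).$$
A multilevel noise schedule attains this rate. The earlier protocol has worst-case error $\Omega(\min\{1,\eta^{2/3}\})$ for every correlation matrix, budget and estimator. Under mild conditions, non-Gaussian protocols without a trusted server can gain at most the logarithm.

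## 1 Introduction

Collaborative learning needs a way to reward participants for their data. The G-Shapley framework (Ghorbani & Zou, 2019) lets the parties update a model in random order and credits each with the test improvement caused by its gradient. Averaging over $k$ such passes requires $k$ gradients from every party. At a fixed privacy level, the noise variance on each gradient is therefore proportional to $k$.

Zhou et al. (2024) found that this can make the *estimation uncertainty* grow as $\Omega(k)$. This quantity is the variance of a party's estimate given the models that the party received. Their remedy averages past noisy gradients and discards an initial fraction $q$ of the passes. Their main result (Prop. 5.4) bounds the uncertainty by
$$O\big((1-q)^{-2}\log^2(1/q)+\sigma_g^4\big).$$
It assumes i.i.d. sub-Gaussian gradients with uncorrelated coordinates of average variance $\sigma_g^2$. The hidden constant grows with $d$, and their bias bound contains a term $\sigma_g^2$. The conditioning also leaves out the effect of the other parties' noise on the received models. So the basic question remains: *how close can a private estimate be to the true value?*

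Many noisy passes give a small sampling error but follow the wrong trajectories. A few accurate passes have the opposite defect. We combine the two kinds, and prove that the combination is optimal. Our contributions are as follows.

- We show that dividing the privacy budget equally among the passes is a polynomial obstacle, whatever correlation matrix is used (Prop. 5.2).
- We give an algorithm with an unconditional mean squared error bound against the noise-free semivalue (Theorem 5.3). With $m$ records per party and $n$, $d$ and the privacy level fixed, the worst-case error falls from $\Omega(m^{-2/3})$ to $O(m^{-1}\log m)$.
- We prove a matching lower bound for Gaussian protocols, including the logarithm (Theorem 5.4), and a bound within that logarithm for general protocols (Theorem 5.5).

## 2 Related Work

The closest work is Zhou et al. (2024), whose setting we adopt. Watson et al. (2022) and Wang et al. (2023) privatize Shapley values with a trusted curator. Fu et al. (2026) survey the obstacles to private valuation, including repeated access to data along a trajectory. Wang, Yang & Ma (2026) obtain matching bounds for threshold nearest-neighbor Shapley values under non-interactive local DP, with the reporting mechanism held fixed. Their results do not cover gradient training. We know of no earlier minimax rate for private G-Shapley.

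Our algorithm combines three existing ideas. The telescoping sum is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), which Carmon et al. (2023) used in private optimization. First-order expansions of the utility underlie TracIn (Pruthi et al., 2020) and In-Run Data Shapley (Wang et al., 2025). Privatizing a gradient difference with noise proportional to the distance between the two models appears in Arora et al. (2023).

Our Gaussian lower bound reduces valuation to estimating an average of a function of many unknown means. Lee & Valiant (2021) and Wang et al. (2022) study scalar problems of this type. A preprint of Dewasurendra (2026), which we know only by its title, announces sharp rates for Lipschitz nested Monte Carlo. We claim no priority for the logarithm in the scalar problem. Here it must be obtained together with the factor $\sqrt{d/n}$, for actual losses and arbitrary linear queries. The proofs use moment matching (Lepski et al., 1999), the extension theorem of Wells (1973) and the rounding argument of Nesterov (1998). Theorem 5.5 adapts the indexing problem of asymmetric communication (Miltersen et al., 1998).

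## 3 Preliminaries

Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.1 Data Valuation

Each of $n$ parties holds $m\ge1$ records. We identify a record with its loss, a function on $\mathbb R^d$ with $\beta$-Lipschitz gradient. Let $\operatorname{clip}$ be the projection onto the ball of radius $C$, and let $\mathcal G$ be the set of fields $\operatorname{clip}\circ\nabla f$ of such losses $f$. The gradient $g_j$ of party $j$ is the average of these fields over its records. It is bounded by $C$ and is $\beta$-Lipschitz.

**Semivalues.** A noise-free *pass* draws $\theta_0$ from a public law and draws a uniform permutation $\pi$. It then applies $\theta\leftarrow\theta-\alpha g_i(\theta)$ for the parties $i$ in the order $\pi$. The *prefix state* $\theta_j^p$ is the model just before the update of $j$. For a utility $V$ known to the server, put
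$$\Delta(\theta,u)=V(\theta-\alpha u)-V(\theta),\qquad \phi_j=\mathbb E\big[p_j(\pi)\,\Delta(\theta_j^p,g_j(\theta_j^p))\big].$$
The semivalue weight $p_j(\pi)\ge0$ depends on the position of $j$ and has mean one. Write $P^2=\mathbb E\,p_j^2$ and $\bar p=\max p_j$. The Shapley value has $p_j\equiv1$.

### 3.2 Differentially Private Gradient Release

A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if its outputs on datasets differing in one record are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). Under adaptive composition, the squares of the parameters add. Changing $r$ records gives parameter $r\mu$, and hence KL divergence at most $r^2\mu^2/2$.

**Definition 3.1 (Gaussian protocol).** A *query* to party $j$ is a linear map $A$ of finitely many values of $g_j$. Its answer is $Ag_j+\mathcal N(0,I)$, and its *cost* is $\sup_{g\in\mathcal G}\|Ag\|^2$. A *Gaussian protocol with noise multiplier $\sigma$* makes a bounded number of adaptive queries, with total cost at most $\sigma^{-2}$ per party on every run.

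A query of cost $\kappa$ has sensitivity at most $2\sqrt\kappa/m$. The budget $\sigma^{-2}$ therefore corresponds to $\mu=2/(m\sigma)$. One gradient with noise $\mathcal N(0,s^2C^2I)$ costs $s^{-2}$.

## 4 Settings and Problem Statement

**Settings.** The protocol of Zhou et al. runs $k$ passes with independent draws of $(\theta_0,\pi)$. In pass $t$, each party forms $\tilde g_t$ by adding $\mathcal N(0,k\sigma^2C^2I)$ to its gradient. The model is updated with $\sum_{l\le t}X_{t,l}\tilde g_l$ for a fixed lower triangular matrix $X$. The total cost is $\sigma^{-2}$. We call this an *equal-noise protocol*, and allow any estimator computed from its transcript, including burn-in.

Our algorithm uses *$s$-passes*. In an $s$-pass, each party $i$ releases $\tilde g=g_i(\theta)+\mathcal N(0,s^2C^2I)$. The server then projects $\theta-\alpha\tilde g$ onto the ball $B(\theta_0,(n-1)\alpha C)$. Define the Taylor remainder
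$$R(\theta,u)=\Delta(\theta,u)+\alpha\langle\nabla V(\theta),u\rangle .$$

> **Algorithm 1 (Multilevel correlated noise).** Input: $k\ge2$, $\sigma>0$, $\nu\in(0,1]$.
>
> Let $J\ge0$ be the largest integer with $2\cdot4^J\le k$ and $(J+1)2^J\nu\le1$. Put
> $$N_\ell=4^{J-\ell},\qquad s_\ell=2\sigma\sqrt{(J+1)N_\ell},\qquad r_\ell=\sigma\sqrt{5\cdot2^\ell N_\ell}.$$
> Start with $\psi_j=0$. For $\ell=0,\dots,J$, repeat the following $N_\ell$ times with fresh randomness. All parties $j$ share the passes.
>
> 1. Draw $(\theta_0,\pi)$ and run an $s_\ell$-pass. Let $\theta$ and $\tilde g$ be the prefix state and release of $j$.
> 2. Party $j$ also releases $u=g_j(\theta)+\xi$, where $\xi\sim\mathcal N(0,r_\ell^2C^2I)$. Set $Y=-\alpha\langle\nabla V(\theta),u\rangle+R(\theta,\operatorname{clip}\tilde g)$.
> 3. If $\ell=0$, set $Y'=0$. Otherwise run an $s_{\ell-1}$-pass with the same $(\theta_0,\pi)$, giving $\theta'$ and $\tilde g'$. Party $j$ releases $u'=g_j(\theta')+\xi+\xi'$, where $\xi'\sim\mathcal N(0,r_\ell^2\beta^2\|\theta-\theta'\|^2I)$. Define $Y'$ from $(\theta',u',\tilde g')$ as in step 2.
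> 4. Add $p_j(\pi)(Y-Y')/N_\ell$ to $\psi_j$.

**Problem Statement.** The *error* of an estimate $\psi_j$ is $(\mathbb E(\psi_j-\phi_j)^2)^{1/2}$, with the expectation over all randomness. We seek the smallest worst-case error at a given privacy level.

**Remark.** The squared error bounds the squared bias and the total variance. By the law of total variance, it also bounds the expected estimation uncertainty.

## 5 Approach and Theoretical Results

All proofs are in App. B.

**Choice of $V$.** We assume that $\|\nabla V\|\le G$ and that $\nabla V$ is $L$-Lipschitz on $B(\theta_0,n\alpha C)$, for every possible $\theta_0$. No convexity is needed. Put $U=\alpha GC$, so that $|\phi_j|\le U$.

For minimax statements we use the *unit class*. It consists of all instances with Shapley weights, $C=G=L=\beta=1$ and $\alpha=1/n$, for given $n\ge2$ and $d\ge4$. Here $U=1/n$. The table lists the errors in units of $U$, for $\sigma\le1$ and $\eta=\sigma\sqrt{d/n}\le1$.

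| Result | Protocols | Worst-case error |
|---|---|---|
| Prop. 5.2 | equal noise, any $k$ and $X$ | $\Omega(\eta^{2/3})$ |
| Theorem 5.3 | Algorithm 1 | $O(\sigma+\eta\log(2+1/\eta))$ |
| Theorem 5.4 | all Gaussian protocols | $\Omega(\sigma+\eta\log(2+1/\eta))$ |
| Theorem 5.5 | all local protocols, under the stated conditions | $\Omega(\sigma+\eta)$ |

### 5.1 Equal Noise Permits Small Uncertainty but Not Optimal Error

If only the conditional variance matters, an elementary change of estimator removes the i.i.d. assumption, the burn-in and the dependence on $d$ and $\sigma_g$.

**Proposition 5.1 (Tangent estimator).** Run the equal-noise protocol with $X=I$, and let $\theta_t$ be the prefix state of $j$ in pass $t$. Suppose that $\nabla V$ is globally $L$-Lipschitz and $\|\nabla V(\theta_t)\|\le G$. Given these states and the permutations,
$$\psi_j=-\frac\alpha k\sum_{t=1}^k p_j(\pi^t)\langle\nabla V(\theta_t),\tilde g_t\rangle$$
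has variance at most $\bar p^2U^2\sigma^2$. Its mean is within $\bar pL\alpha^2C^2/2$ of $k^{-1}\sum_tp_j(\pi^t)\Delta(\theta_t,g_j(\theta_t))$. The training losses need not be smooth.

The harder difficulty is that the states $\theta_t$ are themselves wrong. Zhou et al. proposed looking for better matrices $X$. The next result limits what any such matrix can achieve.

**Proposition 5.2 (Equal noise).** For every $k$, $X$ and estimator, the equal-noise protocol has worst-case error $\gtrsim n^{-1}\min\{1,\eta^{2/3}\}$ on the unit class.

### 5.2 Multilevel Noise Recovers the Noise-Free Value

Level $0$ of Algorithm 1 averages many noisy passes. Each later level estimates the effect of halving the noise. That effect shrinks geometrically, so fewer passes suffice to measure it.

The party's own gradient needs separate care. In the leading term its noise enters linearly, which avoids a factor $\sqrt d$. The shared noise $\xi$ nearly cancels in $Y-Y'$, which avoids a logarithm on the term $\sigma$.

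Let $\gamma$ be a Lipschitz constant of all the maps $\theta\mapsto\theta-\alpha g_i(\theta)$, and put $H=\sum_{t=0}^{n-2}\gamma^{2t}$. One can always take $\gamma=1+\alpha\beta$, which gives $H\le ne^{2n\alpha\beta}$.

**Theorem 5.3 (Multilevel correlated noise).** Algorithm 1 uses at most $k$ passes and is a Gaussian protocol with noise multiplier $\sigma$. Each party's releases are $2/(m\sigma)$-GDP. If
$$\frac{\alpha\sigma\sqrt d}{G}\Big[(LC+G\beta)\sqrt H+LC\Big]\le\nu\le1,\tag{1}$$
then for every semivalue and every party $j$,
$$\mathbb E(\psi_j-\phi_j)^2\le P^2U^2\Big[95\sigma^2+\frac{72}{k}+180\,\nu^2\log_2^2(2/\nu)\Big].$$

On the unit class, the left side of (1) is at most $\sigma\sqrt d\,(2e\sqrt n+1)/n\le7\eta$. Taking $\nu=7\eta$ and $k\ge\max\{2,\sigma^{-2}\}$ gives the rate in the table. If $7\eta>1$ or $\sigma>1$, we use the estimate $0$, whose error is at most $U$.

### 5.3 The Rate Is Optimal

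**Theorem 5.4 (Minimax rate).** For all $n\ge2$, $d\ge4$, $m\ge1$ and $\sigma>0$,
$$\inf_{\text{Gaussian protocols}}\ \sup_{\text{unit class}}\ \big(\mathbb E(\psi_j-\phi_j)^2\big)^{1/2}\ \asymp\ \frac1n\min\big\{1,\ \sigma+\eta\log(2+1/\eta)\big\}.$$

A party could also send nonlinear functions of its records. In a *local $\mu$-GDP protocol*, each party talks to the server using only its own records and private coins, and its conversation is $\mu$-GDP against every adaptive server. Messages come from finite alphabets and the number of rounds is bounded. Both sizes are arbitrary.

**Theorem 5.5 (General protocols).** Let $\mu\le1$, $\sigma=2/(m\mu)$ and $d\ge16\log_2(8/\sigma)$. Every local $\mu$-GDP protocol has worst-case error $\gtrsim n^{-1}\min\{1,\sigma+\eta\}$ on the unit class.

## 6 Conclusion, Limitations, and Future Works

Spreading the privacy budget over several noise levels recovers the noise-free G-Shapley value at the optimal rate for Gaussian protocols. No post-processing of equally noisy passes attains this rate in general.

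The results are theoretical, and we report no experiments. Theorem 5.3 assumes smooth training losses, which the conditional analysis of Zhou et al. does not need. It also weakens when training is unstable, through $H$. The lower bounds are worst-case, and two of them use a widely spread initial law. They show that a small relative error requires $\sigma\ll1$, but they do not rule out useful rankings at larger $\sigma$. Whether non-Gaussian protocols can remove the logarithm remains open.

# Appendix

## A Table of Notations

| Notation | Meaning |
|---|---|
| $n,m,d,k$ | numbers of parties, records per party, parameters and passes |
| $\sigma$, $\eta$ | noise multiplier, and $\sigma\sqrt{d/n}$ |
| $U$, $P$ | $\alpha GC$, and the root mean square semivalue weight |
| $\Delta$, $R$ | marginal contribution, and its Taylor remainder |
| $K$, $D$ | number of cells in the hard instances, and $d-2$ |

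## B Proofs

### B.1 Proof of Proposition 5.1

With $X=I$, the prefix states of $j$ depend only on the initializations, the permutations and the other parties' noise. The noise of $j$ therefore keeps its law under the conditioning. The conditional variance is
$$\frac{\alpha^2}{k^2}\sum_t p_j(\pi^t)^2\|\nabla V(\theta_t)\|^2\,k\sigma^2C^2\le\bar p^2U^2\sigma^2 .$$
The claim on the mean follows from $|R(\theta,u)|\le L\alpha^2C^2/2$ for $\|u\|\le C$. ∎

### B.2 Proof of Theorem 5.3

**Privacy.** The number of passes is $4^J+2(4^J-1)/3\le k$. Since $s_{\ell-1}=2s_\ell$, they cost each party at most
$$\tfrac54\sum_{\ell=0}^J N_\ell/s_\ell^2=5/(16\sigma^2).$$
Releasing $(u,u')$ is equivalent to releasing $u$ and $u'-u=g_j(\theta')-g_j(\theta)+\xi'$. Each costs at most $r_\ell^{-2}$, since the fields in $\mathcal G$ are $C$-bounded and $\beta$-Lipschitz. If $\beta\|\theta-\theta'\|=0$, the second release is identically zero. These releases cost at most
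$$\frac1{5\sigma^2}\Big(1+2\sum_{\ell\ge1}2^{-\ell}\Big)=\frac3{5\sigma^2}.$$
The total is below $\sigma^{-2}$. The bound on each cost is fixed in advance, so adaptive composition gives the GDP claim.

**One pass.** Condition on $(\theta_0,\pi)$, and let $\|\cdot\|_*$ be the conditional $L^2$ norm. Let $e_t$ be the difference between an $s$-pass and the noise-free pass after $t\le n-1$ updates. The projection is nonexpansive and fixes the noise-free states. The new noise is centered and independent of the past. Hence
$$\|e_{t+1}\|_*^2\le\gamma^2\|e_t\|_*^2+\alpha^2s^2C^2d\qquad(t\le n-2).$$
So the prefix state $\theta$ of $j$ satisfies $\|\theta-\theta_j^p\|_*\le\alpha Cs\sqrt{dH}$.

On $B(\theta_0,(n-1)\alpha C)\times B(0,C)$, the function $\Delta$ is $\alpha LC$-Lipschitz in $\theta$ and $\alpha G$-Lipschitz in $u$. On the same set, $|R|\le2U$ and $R$ is $\alpha^2LC$-Lipschitz in $u$. For an $s_\ell$-pass define
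$$\bar Y_\ell=-\alpha\langle\nabla V(\theta),g_j(\theta)\rangle+R(\theta,\operatorname{clip}\tilde g).$$
Then $|\bar Y_\ell|\le3U$. Write $\bar Y_\infty=\Delta(\theta_j^p,g_j(\theta_j^p))$, and compare both quantities with $\Delta(\theta,g_j(\theta))$:
$$|\bar Y_\ell-\bar Y_\infty|\le\alpha(LC+G\beta)\|\theta-\theta_j^p\|+\alpha^2LC\|\tilde g-g_j(\theta)\| .$$
Put $\varepsilon_\ell=U\nu s_\ell/\sigma=2U\nu\sqrt{(J+1)N_\ell}$. By (1),
$$\|\bar Y_\ell-\bar Y_\infty\|_*\le\varepsilon_\ell,\qquad \alpha(LC+G\beta)\|\theta-\theta_j^p\|_*\le\varepsilon_\ell.\tag{2}$$

**The telescoping sum.** Let $\bar\psi_j$ be the output with every $\xi$ and $\xi'$ set to zero. Its mean telescopes to $\mathbb E[p_j\bar Y_J]$, so its squared bias is at most $\varepsilon_J^2=4U^2\nu^2(J+1)$.

Level $0$ has variance at most $9P^2U^24^{-J}$. By (2), each level $\ell\ge1$ has variance at most
$$P^2(\varepsilon_\ell+\varepsilon_{\ell-1})^2/N_\ell=36P^2U^2\nu^2(J+1).$$
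The levels are independent and $P\ge1$, so
$$\mathbb E(\bar\psi_j-\phi_j)^2\le P^2U^2\big[9\cdot4^{-J}+36(J+1)^2\nu^2\big].\tag{3}$$

**The correlated noise.** The vectors $\xi,\xi'$ never enter a pass. Given all passes, $\psi_j-\bar\psi_j$ is therefore a sum of independent centered terms, and its second moment adds to (3).

Level $0$ contributes at most $P^2U^2r_0^2/N_0=5P^2U^2\sigma^2$. At a level $\ell\ge1$, the noise in $Y-Y'$ is
$$-\alpha\langle\nabla V(\theta)-\nabla V(\theta'),\xi\rangle+\alpha\langle\nabla V(\theta'),\xi'\rangle .$$
Its conditional variance is at most $r_\ell^2\alpha^2(LC+G\beta)^2\|\theta-\theta'\|^2$. By (2), the level contributes at most
$$9P^2r_\ell^2\varepsilon_\ell^2/N_\ell=180P^2U^2\sigma^2\,\nu^2(J+1)4^J\,2^{-\ell}\le90P^2U^2\sigma^2\,2^{-\ell}.$$
Here we used $(J+1)2^J\nu\le1$ and $J\ge1$. The sum over all levels is at most $95P^2U^2\sigma^2$.

Finally, maximality of $J$ gives $4^{-J}\le\max\{8/k,\ 16(J+1)^2\nu^2\}$. Also $J+1\le\log_2(2/\nu)$. Substituting both in (3) completes the proof. ∎

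### B.3 Useful Lemmas

We now work in the unit class. Write $\mathbb R^d=\mathbb R\times\mathbb R\times\mathbb R^D$, and let $V(\theta)=-\theta^{(1)}$ be minus the first coordinate. Let $\theta_0$ be uniform on the $K$ *cell centers* $o_c=(0,cQ,0)$, where $Q\ge5$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $u=(u_1,\dots,u_K)\in(\mathbb R^d)^K$, put
$$f_u(\theta)=-b\sum_{c}\chi(\|\theta-o_c\|^2)\langle u_c,\theta-o_c\rangle .$$
The summands have disjoint supports. Their gradients and Hessians have norm $\lesssim b\|u_c\|$, uniformly in $d$. Fix an absolute constant $b\in(0,1/2]$ such that both norms are at most $1$ whenever $\max_c\|u_c\|\le2$. Then $f_u$ is an admissible loss, clipping is inactive, and $\nabla f_u$ is linear in $u$.

**Lemma B.1 (Embedding).** Let $\mathcal A$ be a finite subset of the unit ball of $\mathbb R^D$, and let $F:\mathcal A\to[-1,1]$ be $1$-Lipschitz. There is an admissible loss $f^F$ with the following property for every $a\in\mathcal A^K$. If all records of $j$ equal $f^F$, and $g_i=\nabla f_u$ with $u_c=(0,1,a_c)$ for all $i\ne j$, then
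$$\phi_j=\frac{b(n-1)}{6n^2}\,\bar F,\qquad \bar F:=\frac1K\sum_cF(a_c).$$

*Proof.* Let $x$ range over $\{0,1/n,\dots,(n-1)/n\}$ and $y$ over $\mathcal A$. At each point $o_c+bx(0,1,y)$, prescribe the value $0$ and the gradient $\Gamma=(bxF(y)/3,0,0)$. Within a cell,
$$|xF(y)-x'F(y')|\le|x-x'|+x'\|y-y'\|\le2|x-x'|+\|xy-x'y'\| .$$
Points in different cells are at least $3$ apart. Thus $\Gamma$ is well defined and $1$-Lipschitz.

Wells's theorem states that values $f$ and gradients $\Gamma$ on a subset of a Hilbert space extend to a function with $1$-Lipschitz gradient if, for all points $z,z'$ of the subset,
$$f(z')\le f(z)+\tfrac12\langle\Gamma(z)+\Gamma(z'),z'-z\rangle+\tfrac14\|z-z'\|^2-\tfrac14\|\Gamma(z)-\Gamma(z')\|^2 .$$
Here $f=0$ and the inner product vanishes, so the condition holds. Let $f^F$ be the extension.

In the unit ball around $o_c$, every other party has gradient $-bu_c$. So a pass from $o_c$ has $\theta_j^p=o_c+bxu_c$, with $x$ uniform on its range. The gradient of $j$ there is unclipped, and its marginal contribution is $bxF(a_c)/(3n)$. Averaging over $x$ and $c$ proves the claim. ∎

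**Lemma B.2 (Separated sets with matching moments).** For $D\ge2$ there are disjoint finite sets $S_+,S_-$ of unit vectors in $\mathbb R^D$ with the following properties.

1. Distinct points of $S=S_+\cup S_-$ are at least $4/9$ apart.
2. If $D\ge40$, then $|S|\ge2^{D/2}$.
3. For every $\zeta\in\mathbb R^D$, the averages $Z_\pm$ of $e^{\langle\zeta,v\rangle}$ over $v\in S_\pm$ satisfy
$$\frac{|Z_+-Z_-|}{Z_++Z_-}\lesssim\min\{1,\|\zeta\|^2/D^2\}.$$

*Proof.* Put $w=\max\{2,\lceil D/20\rceil\}$. We construct sets with mean zero whose moments agree in all degrees below $w$. For $D<40$, take $\{\pm e_1\}$ and $\{\pm e_2\}$.

For $D\ge40$, use the Gilbert–Varshamov argument. Let $r=\lfloor D/2\rfloor$, and draw $x_0,\dots,x_r$ uniformly from $\mathbb F_2^D$. Call a word *light* if its weight is at most $D/20$. There are at most $2^{0.29D}$ light words. Consider two events:

- some nontrivial combination of $x_0,\dots,x_r$ is light;
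- some nonzero light word is orthogonal to all of $x_1,\dots,x_r$.

Their total probability is at most $2^{r+1-0.71D}+2^{0.29D-r}<1$. Fix an outcome that avoids both.

Map the span of $x_1,\dots,x_r$ and its translate by $x_0$ to $S_+$ and $S_-$ through $x\mapsto D^{-1/2}((-1)^{x^{(i)}})_i$. Then $|S|=2^{r+1}$, and distances are at least $2/\sqrt{20}>4/9$. A monomial of degree below $w$ is a constant or a multiple of the character of a nonzero light word. In the second case it averages to zero on both sets.

For property 3, Jensen's inequality gives $Z_\pm\ge1$. If $e\|\zeta\|/w\le1/2$, then
$$|Z_+-Z_-|\le2\sum_{t\ge w}\frac{\|\zeta\|^t}{t!}\le2\sum_{t\ge w}\Big(\frac{e\|\zeta\|}w\Big)^t\le4\Big(\frac{e\|\zeta\|}w\Big)^2 .$$
Otherwise $\|\zeta\|\gtrsim D$, and the claim is trivial. ∎

A *cell protocol* learns about $a\in\mathcal A^K$ in a bounded number of adaptive steps. Each step chooses a cell $c$ and a precision $\lambda\ge0$, and observes $\sqrt\lambda\,a_c+z$ with fresh $z\sim\mathcal N(0,I_D)$. Summing over the steps on cell $c$, define
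$$T_c=\sum\lambda,\qquad W_c=\sum\sqrt\lambda\,z,\qquad \rho_c=\|W_c\|/D+\sqrt{T_c/D}.$$

**Lemma B.3 (Cell protocols).** Let $J\ge1$, $h\in(0,1]$ and $h_\ell=h10^{-\ell}$. There is a pair $(\mathcal A,F)$ as in Lemma B.1 with the following property. Any cell protocol that estimates $\bar F$ with error at most $\mathcal E$ for all $a\in\mathcal A^K$ satisfies
$$\mathcal E+K^{-1/2}\gtrsim\frac{Jh_J}{1+h_J\sqrt{\mathcal I}},\qquad \mathcal I:=\max_{a}\sum_c\mathbb E_a\Big(\sum_{\ell=1}^J\min\{h_\ell^{-1},h_\ell\rho_c^2\}\Big)^2 .$$

*Proof.* **Construction.** Write $\operatorname{sg}(v)=\pm1$ for $v\in S_\pm$. Define
$$\mathcal A=\Big\{\sum_{\ell=1}^Jh_\ell v_\ell:\ v_\ell\in S\Big\},\qquad F\Big(\sum_\ell h_\ell v_\ell\Big)=\frac1{10}\sum_\ell h_\ell\operatorname{sg}(v_\ell).$$
Suppose two digit sequences first differ at $\ell$. Their points are at least $(4/9-2/9)h_\ell$ apart, and their values differ by at most $2h_\ell/9$. So $F$ is well defined and $1$-Lipschitz.

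For $0\le\vartheta\le h_J/2$, draw all digits $v_{c,\ell}$ independently. Each is uniform on $S_\pm$ with probability $(1\pm\vartheta/h_\ell)/2$. Then $\mathbb E_\vartheta\bar F=J\vartheta/10$ and $\operatorname{Var}_\vartheta\bar F\le1/K$.

**The information splits over cells.** Let $\Pi$ be the transcript, including the protocol's random seed. As a function of $a$, its likelihood is proportional to
$$\prod_c\exp\big(\langle y_c,a_c\rangle-T_c\|a_c\|^2/2\big),$$
where $y_c$ is the $\sqrt\lambda$-weighted sum of the observations of cell $c$. At the true $a$ we have $y_c=T_ca_c+W_c$. The posterior is a product over cells, and each step changes only one factor.

The score of $\Pi$ with respect to $\vartheta$ is $\sum_cM_c$, where
$$M_c=\sum_\ell h_\ell^{-1}\,\mathbb E_\vartheta[\omega_{c,\ell}\mid\Pi],\qquad \omega_{c,\ell}=\frac{\operatorname{sg}(v_{c,\ell})}{1+\operatorname{sg}(v_{c,\ell})\vartheta/h_\ell}.$$
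The Doob martingales ending at the $M_c$ start at zero, and no two of them move in the same step. They are therefore orthogonal. The Fisher information is $I(\vartheta)=\sum_c\mathbb E_\vartheta M_c^2$.

**One digit.** Condition on $\Pi$ and on all digits except $v_{c,\ell}$. Since $S$ consists of unit vectors, the conditional law of this digit is its prior tilted by $e^{\langle\zeta,v\rangle}$, where
$$\zeta=h_\ell\Big(y_c-T_c\sum_{\ell'\ne\ell}h_{\ell'}v_{c,\ell'}\Big)=h_\ell W_c+T_ch_\ell^2v_{c,\ell}.$$
With $\delta=\vartheta/h_\ell\le1/2$, the conditional mean of $\omega_{c,\ell}$ equals
$$\frac{Z_+-Z_-}{(1+\delta)Z_++(1-\delta)Z_-}.$$
If $h_\ell\rho_c\le1$, then $h_\ell^2T_c/D\le h_\ell\sqrt{T_c/D}$, and so $\|\zeta\|/D\le h_\ell\rho_c$. By Lemma B.2, the conditional mean always has absolute value $\lesssim\min\{1,h_\ell^2\rho_c^2\}$. The tower property gives
$$|M_c|\lesssim\mathbb E_\vartheta\Big[\sum_\ell\min\{h_\ell^{-1},h_\ell\rho_c^2\}\ \Big|\ \Pi\Big].$$
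Jensen's inequality now yields $I(\vartheta)\lesssim\mathcal I$.

**Conclusion.** Truncate the estimate $\hat F$ to $[-1,1]$, and put $\mathcal E'=\mathcal E+K^{-1/2}$. Under each prior, $\hat F$ is within $\mathcal E'$ of $J\vartheta/10$ in $L^2$. The derivative of $\mathbb E_\vartheta\hat F$ is the covariance of $\hat F$ with the score, so it is at most $\mathcal E'\sqrt{I(\vartheta)}$. Integrating over $[0,h_J/2]$ gives
$$Jh_J/20-2\mathcal E'\le\mathcal E'\,(h_J/2)\sup_\vartheta\sqrt{I(\vartheta)},$$
which proves the lemma. ∎

**Lemma B.4 (Simulating a linear query).** Let $A$ be a linear map on $(\mathbb R^D)^K$ with $\|Aa\|^2\le\kappa$ whenever $\max_c\|a_c\|\le1$. Then $Aa+\mathcal N(0,I)$ can be simulated from cell observations of total precision at most $\pi\kappa/2$.

*Proof.* Put $M=A^\top A$ and $\Lambda=\bigoplus_c\lambda_cI_D$. The program below is strictly feasible, so semidefinite duality gives
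$$\min\Big\{\sum_c\lambda_c:\Lambda\succeq M\Big\}=\max\{\operatorname{tr}M\Sigma:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma_{cc}=1\ \text{for every block }c\}.$$
Take a feasible $\Sigma$, draw $\xi\sim\mathcal N(0,\Sigma)$, and set $x_i=\sqrt{\Sigma_{ii}}\operatorname{sign}\xi_i$ in every coordinate $i$. Each block of $x$ has norm one, and $\mathbb E\,x\xi^\top=\sqrt{2/\pi}\,\Sigma$. The covariance of $x-\sqrt{2/\pi}\,\xi$ is therefore $\mathbb E\,xx^\top-(2/\pi)\Sigma\succeq0$. Hence $\kappa\ge\mathbb E\|Ax\|^2\ge(2/\pi)\operatorname{tr}M\Sigma$.

An optimal $\Lambda$ thus has $\sum_c\lambda_c\le\pi\kappa/2$, and $A=O\Lambda^{1/2}$ for some $O$ with $\|O\|\le1$. Observe $\Lambda^{1/2}a+\mathcal N(0,I)$, apply $O$, and add independent $\mathcal N(0,I-OO^\top)$ noise. ∎

### B.4 Proof of Theorem 5.4

The upper bound was derived after Theorem 5.3. It suffices to prove a lower bound for each of the two terms.

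**The term $\sigma$.** Put $\delta=\min\{1,\sigma\}/2$. Give all records of $j$ the loss $\delta\theta^{(1)}$, or give them all the loss $-\delta\theta^{(1)}$. All other losses are zero. The two values are $\pm\delta/n$. A query of cost $\kappa$ contributes at most $2\delta^2\kappa$ to the KL divergence between the transcripts, so the total is at most $1/2$. Their total variation distance is then at most $1/2$. Le Cam's two-point bound gives error $\gtrsim\delta/n$.

**The term in $\eta$.** Embed the pair of Lemma B.3, with $h=1$, by Lemma B.1. Party $j$'s records do not depend on $a$, so its answers can be simulated without observations.

A query of cost $\kappa$ to another party returns a known vector plus $Aa+\mathcal N(0,I)$, for some linear $A$. The fields $\nabla f_u$ with $u_c=(0,0,a_c)$ and $\|a_c\|\le1$ belong to $\mathcal G$, so Lemma B.4 applies. The whole protocol is thus simulated by a cell protocol with $\sum_cT_c\le2n/\sigma^2$.

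Splitting at $h_\ell\rho_c=1$ leaves two geometric series, so
$$\sum_\ell\min\{h_\ell^{-1},h_\ell\rho_c^2\}\le3\rho_c .$$
Since $W_c$ is a sum of martingale differences, $\mathbb E_a\|W_c\|^2=D\,\mathbb E_aT_c$. Hence $\mathbb E_a\rho_c^2\le4\,\mathbb E_aT_c/D$ and
$$\mathcal I\lesssim n/(\sigma^2D)\lesssim\eta^{-2}.$$
This bound does not grow with $J$.

Choose $J=\max\{1,\lceil\log_{10}(1/\eta)\rceil\}$, so that $h_J\asymp\min\{1,\eta\}$. Lemma B.3 gives
$$\mathcal E+K^{-1/2}\gtrsim J\min\{1,\eta\}\asymp\min\{1,\eta\log(2+1/\eta)\}.$$
Take $K$ large. By Lemma B.1, the worst-case error for $\phi_j$ is at least $b\mathcal E/(12n)$. ∎

### B.5 Proof of Proposition 5.2

Use the same instances with $J=1$ and a free scale $h$. Modify the protocol in two ways. First, draw the $k$ starting cells without replacement. Second, in each pass let the parties $i\neq j$ use only the summand of $f_u$ that belongs to the starting cell.

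The two runs can be coupled to agree unless a starting cell repeats or a pass moves at least $Q-2$ from its start. The first event has probability at most $k^2/K$. The displacement in pass $t$ is at most
$$\alpha\sum_i\sum_l|X_{t,l}|(1+\|z_{i,l}\|),$$
where $z_{i,l}$ is the noise of party $i$ in pass $l$. The law of this bound does not depend on $a$, $K$ or $Q$. For estimates of $\bar F$ truncated to $[-1,1]$, the modification therefore changes the mean squared error by $o(1)$ as $K,Q\to\infty$, uniformly in $a$.

In the modified run, an answer from $i\ne j$ is a known vector, plus a known contraction of $a_c$, plus $\mathcal N(0,k\sigma^2I)$. It can be simulated from one cell observation of precision $1/(k\sigma^2)$. So exactly $k$ cells are observed, each with $T_c=T:=(n-1)/(k\sigma^2)$ and $W_c\sim\mathcal N(0,TI)$. For these cells $\mathbb E\rho_c^4\lesssim T^2/D^2\lesssim k^{-2}\eta^{-4}$, and for the others $\rho_c=0$. Thus
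$$h_1^2\,\mathcal I\lesssim\min\{k,\ h^4/(k\eta^4)\}.$$

Apply Lemma B.3 and let $K,Q\to\infty$. The choice $h=1$ gives worst-case error $\gtrsim n^{-1}k^{-1/2}$. The choice $h=\min\{1,\eta k^{1/4}\}$ gives worst-case error $\gtrsim n^{-1}h$. Use the first when $k\le\eta^{-4/3}$ and the second otherwise. ∎

### B.6 Proof of Theorem 5.5

**Divergences add over parties.** If party $i$ changes $r_i$ records, for all $i$ at once, then the KL divergence between the transcripts is at most
$$\sum_ir_i^2\mu^2/2.\tag{4}$$
This is a KL form of concurrent composition (cf. Lyu, 2022), and we include the argument.

Let $\Phi_i(x)$ be the largest divergence that any server can obtain from the rest of party $i$'s conversation after history $x$. Group privacy gives $\Phi_i(\emptyset)\le r_i^2\mu^2/2$. Given the full transcript so far and the next request, the law of a party's reply depends only on its own conversation. By the chain rule, the divergence of that reply plus the expected new value of $\Phi_i$ is at most the current value of $\Phi_i$. Summing over the steps proves (4).

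**The term $\sigma$.** Give $r=\min\{m,\lfloor1/\mu\rfloor\}$ records of $j$ the common loss $\pm\theta^{(1)}$, and give every other record the loss zero. The two values are $\pm r/(mn)$, and the divergence is at most $1/2$. Le Cam's bound gives error $\gtrsim r/(mn)\gtrsim n^{-1}\min\{1,\sigma\}$. This proves the theorem when $d<100n$, since then $\eta\le10\sigma$.

**The term $\eta$.** Let $d\ge100n$, and put
$$r=\min\Big\{m,\Big\lfloor\frac{\sqrt{d/n}}{10\mu}\Big\rfloor\Big\}\ge1,\qquad h=r/m\ge\min\{1,\eta/40\}.$$
Take $K=1$ and $S$ from Lemma B.2, so that $N:=|S|\ge2^{d/4}$. Draw a point $v\in S$ and a table $\tau\in\{\pm1\}^S$ independently and uniformly.

Each party $i\ne j$ holds $r$ records $f_{(0,1,v)}$ and $m-r$ records $f_{(0,1,0)}$. Its gradient is $\nabla f_{(0,1,hv)}$. Party $j$ holds $m$ copies of $f^F$, where $F(hx)=\frac29h\,\tau(x)$ on $\mathcal A=hS$. This function is $1$-Lipschitz. By Lemma B.1, $\phi_j$ is $\tau(v)$ times a known factor of order $h/n$.

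Let $\Pi$ be the transcript, including the server's coins. Mutual information is at most the largest pairwise divergence, so (4) gives
$$I(v;\Pi)\le nr^2\mu^2/2\le d/200,\qquad I(\tau;\Pi)\le m^2\mu^2/2=2/\sigma^2 .$$
The likelihood of $\Pi$ is a function of $v$ times a function of $\tau$. Hence $v$ and $\tau$ remain independent given $\Pi$, and
$$\mathbb E[\tau(v)\mid\Pi]=\sum_{x\in S}q_xt_x,\qquad q_x=\Pr(v=x\mid\Pi),\quad t_x=\mathbb E[\tau(x)\mid\Pi].$$

At most $\sqrt N$ points have $q_x>N^{-1/2}$. Let $q^*$ be their posterior mass. Data processing gives $\mathrm{KL}(q\,\|\,\text{uniform})\ge\frac12q^*\ln N-\ln2$. Since $d\ge200$,
$$\mathbb E\,q^*\le\frac{d/200+\ln2}{(d/8)\ln2}\le\frac14 .$$

By Cauchy–Schwarz, the other points contribute at most $N^{-1/4}\|t\|$ in absolute value. Pinsker's inequality and the independence of the entries of $\tau$ give $\mathbb E\|t\|^2\le2I(\tau;\Pi)\le4/\sigma^2$. Their expected contribution is therefore at most $2^{-d/16}\cdot2/\sigma\le1/4$.

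It follows that $\mathbb E\,|\mathbb E[\tau(v)\mid\Pi]|\le1/2$, and so $\mathbb E\operatorname{Var}(\tau(v)\mid\Pi)\ge1/2$. Every estimate of $\phi_j$ thus has error $\gtrsim h/n\gtrsim n^{-1}\min\{1,\eta\}$ on some instance. ∎
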